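\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tp}{\intercal}
\newcommand{\Bc}{\mathcal{B}_\nu^c}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Spectral Analysis of a Preconditioner\\ for Compressed Sensing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Dassios, Fountoulakis and Gondzio which gives two bounds on the eigenvalues of a preconditioned Hessian in Compressed Sensing (CS). We derive both bounds from one inequality whose proof takes a few lines. The proof yields a smaller, optimal constant and needs no restricted isometry assumption. One hypothesis has to be corrected: the first bound was stated for eigenvectors outside a certain kernel, and a $3\times3$ example shows that it is false in that form. We prove it for eigenvectors which are orthogonal to the kernel up to a tolerance of optimal order. The second bound is proved for every eigenvalue.
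\end{abstract}

\section{Introduction}

In CS one seeks a signal in $\mathbb{R}^n$ from measurements $b\in\mathbb{R}^m$ taken by a matrix $A\in\mathbb{R}^{m\times n}$ with $m<n$. The signal is expected to become sparse after multiplication by $W^*$, where $W$ is a real or complex $n\times l$ dictionary with columns $W_i$. Dassios, Fountoulakis and Gondzio \cite{DFG} recover it by minimizing
\begin{equation}\label{eq:f}
f_c^\mu(x):=c\,\psi_\mu(W^*x)+\tfrac12\|Ax-b\|_2^2,\qquad
\psi_\mu(y):=\sum_{i=1}^l\big((\mu^2+|y_i|^2)^{1/2}-\mu\big),
\end{equation}
where $c,\mu>0$ and $\psi_\mu$ is the pseudo-Huber function. They use the primal-dual Newton Conjugate Gradients method of Chan, Golub and Mulet \cite{CGM}, with a preconditioner in which $A^\tp A$ is replaced by $\rho I_n$ for some $\rho>0$. Their main result \cite[Theorem 5.1]{DFG} bounds the distance between the preconditioned eigenvalues and one.

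\subsection{Conditions on CS matrices}

Two conditions are imposed in that theorem. The first is that, for some $\delta\ge0$,
\begin{equation}\label{eq:rows}
\|AA^\tp-I_m\|_2\le\delta .
\end{equation}
The second involves the restricted isometry property adapted to $W$ (W-RIP) of \cite{CENR}. Its constant $\delta_q$ is the least number for which
\[
\big|\,\|AWz\|_2^2-\|Wz\|_2^2\,\big|\le\delta_q\|Wz\|_2^2
\]
whenever $z$ has at most $q$ nonzero components. Our proof uses only \eqref{eq:rows}.

\subsection{Contribution}

In \cite{DFG}, and in the earlier report \cite{DFG14}, the matrix $A^\tp A-\rho I_n$ is split into blocks. The blocks are estimated separately, one of them by W-RIP, and a function of the splitting parameter is maximized by comparing four candidate points. We know of no other proof. This paper makes two contributions.

First, we give a proof which has none of these steps. It combines the norm of $A^\tp A-\rho I_n$ with an upper bound on the \emph{inverse} of the preconditioner. The resulting constant is less than two thirds of the original one, and it is attained.

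Second, we correct the statement. Read literally, the first assertion of \cite[Theorem 5.1]{DFG} is false, so we do not claim to prove it in that form. Its original proof treats a vector which is outside a kernel as though it were orthogonal to that kernel. With the hypothesis read as orthogonality, we prove the whole theorem, for all real and complex dictionaries. We also determine, up to a constant factor, how far orthogonality can be relaxed, and we bound the number of eigenvalues for which the first bound can fail.

The ingredients are not new. The lower bound \eqref{eq:curv} and the identity \eqref{eq:id} below occur in \cite{DFG}, where the former is obtained by a longer matrix calculation. Rayleigh quotients and the norm estimate \eqref{eq:norm}, applied to a block, were used by Fountoulakis, Gondzio and Zhlobich \cite[Lemma 1]{FGZ} for a diagonal preconditioner. The same estimate is applied to blocks in \cite{DFG}. Order reversal under matrix inversion and the Courant--Fischer dimension count are classical \cite{HJ}. For a different preconditioner, bounds on individual eigenvalues without any isometry assumption are given in \cite[Theorem 4.3]{LPGM}.

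\subsection{Format of the paper and notation}

Section \ref{sec:huber} estimates the curvature of the pseudo-Huber term. Section \ref{sec:prec} recalls the original statement and gives the new proof. Section \ref{sec:ex} shows by example that the correction is necessary; the proof does not depend on it. Section \ref{sec:concl} concludes.

A star denotes the conjugate transpose. For real symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. Eigenvalues are counted with multiplicity. Theorem and equation numbers of \cite{DFG} refer to its arXiv version dated July 2, 2015.

\section{Curvature of the pseudo-Huber function}\label{sec:huber}

Fix $x\in\mathbb{R}^n$ and $\nu>0$. Following \cite{DFG}, set
\[
y:=W^*x,\qquad D_i:=(\mu^2+|y_i|^2)^{-1/2},\qquad
\mathcal{B}_\nu:=\{i\mid D_i<\nu\},\qquad \sigma:=|\mathcal{B}_\nu|.
\]
Let $W_{\Bc}$ consist of the columns $W_i$ with $i\notin\mathcal{B}_\nu$, and define
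\[
M:=\re(W_{\Bc}W_{\Bc}^*),\qquad
\KK:=\{h\in\mathbb{R}^n\mid W_{\Bc}^*h=0\},\qquad
\gamma:=c\mu^2\nu^3\lambda_{\min}(M).
\]
Here $\lambda_{\min}(M)$ is the least \emph{nonzero} eigenvalue of $M$; if $M=0$ we set $\gamma:=0$. For real $h$ we have $h^\tp Mh=\|W_{\Bc}^*h\|_2^2$, so $M\succeq0$ and $\Ker M=\KK$. Let $Q$ be the orthogonal projection onto $\KK$.

Denote by $S$ the Hessian at $x$ of the function $x\mapsto c\,\psi_\mu(W^*x)$. Take $h\in\mathbb{R}^n$ and put $z:=W^*h$. Then
\[
\frac{d^2}{dt^2}\Big|_{t=0}(\mu^2+|y_i+tz_i|^2)^{1/2}
=D_i^3\big((\mu^2+|y_i|^2)|z_i|^2-(\re(\bar y_iz_i))^2\big)
\ge\mu^2D_i^3|z_i|^2 .
\]
We sum over $i$, discard the nonnegative terms with $i\in\mathcal{B}_\nu$, and use $D_i\ge\nu$ in the others. This gives
\begin{equation}\label{eq:curv}
S\succeq c\mu^2\nu^3M\succeq\gamma(I_n-Q).
\end{equation}

\section{Preconditioning}\label{sec:prec}

The Hessian of \eqref{eq:f}, its preconditioner and the symmetric preconditioned matrix are
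\[
H:=\nabla^2f_c^\mu(x)=S+A^\tp A,\qquad N:=S+\rho I_n,\qquad T:=N^{-1/2}HN^{-1/2}.
\]
Matrix $N$ is positive definite by \eqref{eq:curv}, and $T$ is similar to $N^{-1}H$. Put
\[
\chi:=1+\delta-\rho,\qquad C_\chi:=\tfrac12\big(\chi+1+(5\chi^2-2\chi+1)^{1/2}\big).
\]
Assume \eqref{eq:rows}, $\delta_\sigma<1/2$ and $\rho\in[\delta_\sigma,1/2]$. Theorem 5.1 of \cite{DFG} then asserts that the eigenvalues $\lambda$ of $N^{-1}H$ obey
\begin{equation}\label{eq:first}
|\lambda-1|\le\frac{C_\chi}{\gamma+\rho}
\end{equation}
when the eigenvectors of $T$ lie outside $\KK$, and
\begin{equation}\label{eq:second}
|\lambda-1|\le\frac{C_\chi}{\rho}
\end{equation}
when they lie in $\KK$. (The range of $\rho$ is stated there with the first bound and is used in the proof of both.)

The idea of our proof is that $H-N$ is bounded, while $N$ is at least $\gamma+\rho$ in directions orthogonal to $\KK$ and at least $\rho$ in all directions. What matters is therefore the size of the component of an eigenvector in $\KK$, and the two bounds are the two ends of a single inequality.

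\begin{theorem}\label{thm:main}
Let $x\in\mathbb{R}^n$, $\nu>0$ and $0<\rho\le1/2$, and let $A$ satisfy \eqref{eq:rows}. Then every unit vector $u\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:main}
|u^\tp Tu-1|\le\frac{\chi}{\gamma+\rho}\Big(1+\frac{\gamma}{\rho}\|Qu\|_2^2\Big).
\end{equation}
In particular, let $\lambda$ be an eigenvalue of $N^{-1}H$ and $u$ a corresponding unit eigenvector of $T$.
\begin{enumerate}
\item[(i)] If $u\perp\KK$, then $|\lambda-1|\le\chi/(\gamma+\rho)$. The bound \eqref{eq:first} holds under the weaker condition $\gamma\|Qu\|_2^2\le\rho/2$.
\item[(ii)] In all cases $|\lambda-1|\le\chi/\rho$, and hence \eqref{eq:second} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:rows}, the eigenvalues of $A^\tp A$ lie in $[0,1+\delta]$. Since $\rho\le1/2\le\chi$, we get
\begin{equation}\label{eq:norm}
\|A^\tp A-\rho I_n\|_2\le\chi .
\end{equation}
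By \eqref{eq:curv} we have $N\succeq(\gamma+\rho)(I_n-Q)+\rho Q$. Inversion reverses the order of positive definite matrices,\footnote{If $X\succeq Y$ are positive definite and $w:=X^{-1}u$, then $u^\tp X^{-1}u=2u^\tp w-w^\tp Xw\le2u^\tp w-w^\tp Yw\le u^\tp Y^{-1}u$. The last step is $\|Y^{1/2}w-Y^{-1/2}u\|_2^2\ge0$.} so
\begin{equation}\label{eq:inv}
N^{-1}\preceq\frac{I_n-Q}{\gamma+\rho}+\frac{Q}{\rho}=\frac1{\gamma+\rho}\Big(I_n+\frac\gamma\rho Q\Big).
\end{equation}
Since
\begin{equation}\label{eq:id}
T-I_n=N^{-1/2}(A^\tp A-\rho I_n)N^{-1/2},
\end{equation}
estimate \eqref{eq:norm} gives $|u^\tp Tu-1|\le\chi\,u^\tp N^{-1}u$, and \eqref{eq:main} follows from \eqref{eq:inv}.

For an eigenvector, $u^\tp Tu=\lambda$. Moreover $C_\chi>\frac32\chi$, because $5\chi^2-2\chi+1=4\chi^2+(\chi-1)^2$. Claims (i) and (ii) follow by inserting $Qu=0$, $\gamma\|Qu\|_2^2\le\rho/2$ and $\|Qu\|_2\le1$ in \eqref{eq:main}.
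\end{proof}

The condition $\rho\le1/2$ was used only to identify the constant. For any $\rho>0$ the same argument gives \eqref{eq:main} with $\max(\chi,\rho)$ in place of $\chi$. As $C_\chi\ge\max(\chi,1)$, bound \eqref{eq:second} in fact holds for all $0<\rho\le1$.

Eigenvectors of $T$ are not known in advance. However, \eqref{eq:main} is valid for all unit vectors, so it also yields clustering without any hypothesis on eigenvectors.

\begin{corollary}\label{cor:count}
Under the assumptions of Theorem \ref{thm:main}, let $d:=\dim\KK$. At most $d$ eigenvalues of $N^{-1}H$ exceed $1+\chi/(\gamma+\rho)$, and at most $d$ are less than $1-\chi/(\gamma+\rho)$. Moreover, $d\le\sigma+n-\rank W$.
\end{corollary}

\begin{proof}
Suppose that $d+1$ eigenvalues lie beyond the same threshold. The span of $d+1$ corresponding orthonormal eigenvectors of $T$ contains a unit vector $u\perp\KK$. Then $u^\tp Tu$ also lies beyond that threshold, contrary to \eqref{eq:main}. Finally, a real basis of $\KK$ is independent over $\mathbb{C}$, so $d\le n-\rank W_{\Bc}\le n-\rank W+\sigma$.
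\end{proof}

Thus \eqref{eq:first} holds, with $\chi$ in place of $C_\chi$, for all eigenvalues if $\KK=\{0\}$, and for all but at most $2\sigma$ of them if $W$ has rank $n$.

\section{An example}\label{sec:ex}

Let $W=I_3$, and let the two rows of $A$ be an orthonormal basis of the plane orthogonal to $\mathbf{1}:=(1,1,1)^\tp$. Then $AA^\tp=I_2$ and $A^\tp A=I_3-\frac13\mathbf{1}\mathbf{1}^\tp$, so we have $\delta=0$ and $\delta_1=1/3$. Choose
\[
c=1,\qquad \rho=1/2,\qquad x=e_1,\qquad \nu=1/\mu,
\]
where $e_1,e_2,e_3$ are the coordinate vectors. Since $D_1<\nu=D_2=D_3$, we obtain
\[
\sigma=1,\qquad \KK=\operatorname{span}(e_1),\qquad \gamma=1/\mu,\qquad \chi=\tfrac12,\qquad C_\chi=\tfrac14(3+\sqrt5)<1.31 .
\]
In particular $\delta_\sigma<1/2$ and $\rho\in[\delta_\sigma,1/2]$, and also $\Ker W^*\cap\Ker A=\{0\}$, as \cite{DFG} requires. The preconditioner is $N=\diag(p,r,r)$, where
\[
p:=\tfrac12+\mu^2(1+\mu^2)^{-3/2},\qquad r:=\gamma+\rho .
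\]
In the orthonormal basis $e_1$, $(e_2+e_3)/\sqrt2$, $(e_2-e_3)/\sqrt2$, identity \eqref{eq:id} reads
\begin{equation}\label{eq:ex}
T-I_3=
\begin{bmatrix}
\dfrac1{6p}&-\dfrac{\sqrt2}{3\sqrt{pr}}&0\\[3mm]
-\dfrac{\sqrt2}{3\sqrt{pr}}&-\dfrac1{6r}&0\\[3mm]
0&0&\dfrac1{2r}
\end{bmatrix}.
\end{equation}
The leading $2\times2$ block has determinant $-1/(4pr)$. We denote its eigenvalues by $\theta_+>0>\theta_-$.

\subsection{Failure of the literal statement}

The $(2,1)$ entry of \eqref{eq:ex} is nonzero, so no eigenvector of $T$ lies in $\KK$. Hence every hypothesis of the first assertion of \cite[Theorem 5.1]{DFG} is met. Yet for $\mu=1/10$ we have $p<0.51$ and $r=10.5$, and the eigenvalue $\lambda=1+\theta_+$ satisfies
\[
\lambda-1\ge\frac1{6p}>0.32,\qquad\text{whereas}\qquad\frac{C_\chi}{\gamma+\rho}<0.13 .
\]
This contradicts \eqref{eq:first}. No larger constant would help, because $\theta_+\to1/3$ and $\gamma\to\infty$ as $\mu\to0$.

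\subsection{Sharpness of the corrected statement}

The third basis vector is an eigenvector orthogonal to $\KK$, and for it $\lambda-1=1/(2r)=\chi/(\gamma+\rho)$. The constant $\chi$ in Theorem \ref{thm:main}(i) is therefore attained.

Now let $\mu\to0$. Then $p\to1/2$ and
\begin{equation}\label{eq:minus}
(\gamma+\rho)|\theta_-|=\frac1{4p\,\theta_+}\longrightarrow\frac32>C_\chi .
\end{equation}
For small $\mu$, one eigenvalue on each side of one violates \eqref{eq:first}. Since $d=1$, both counts in Corollary \ref{cor:count} are attained, even under W-RIP and with the larger constant $C_\chi$.

Let $u=(u_1,u_2,0)$, in the basis above, be a unit eigenvector for $\theta_-$. The first row of \eqref{eq:ex} gives
\[
\Big(\frac1{6p}-\theta_-\Big)u_1=\frac{\sqrt2}{3\sqrt{pr}}\,u_2 .
\]
Hence $u_1\to0$ and $\gamma\|Qu\|_2^2=\gamma u_1^2\to4=8\rho$. By \eqref{eq:minus}, the tolerance $\rho/2$ in Theorem \ref{thm:main}(i) cannot be replaced by $9\rho$.

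\subsection{Comparison with the original proof}

The argument of \cite{DFG} combines two inequalities for a unit eigenvector $u$. The first is $|\lambda-1|\,u^\tp Nu\le C_\chi$, see (5.4) and (5.10) there. It is obtained by bounding the quadratic form of a nonsymmetric matrix by its spectral radius. It fails for the eigenvector just considered, for which $|\theta_-|\,u^\tp Nu\to3/2$. This is why our proof works with $u^\tp N^{-1}u$.

The second, (5.13) there, rests on $u^\tp Mu\ge\lambda_{\min}(M)$. This follows from $u\perp\KK$, but not from $u\notin\KK$. Even assuming it outright would not give \eqref{eq:first}. To see this, append a coordinate to the example: replace $A$ by $\diag(A,1)$ and $W$ by $\diag(1,1,1,\sqrt{0.9})$, and set $x_4=0$. The numbers $\delta$, $\sigma$, $\delta_\sigma$ and $\theta_-$ are unchanged, and $u$, extended by zero, is still an eigenvector. Now $u^\tp Mu\to1>0.9=\lambda_{\min}(M)$, while $\gamma=0.9/\mu$ and $(\gamma+\rho)|\theta_-|\to1.35>C_\chi$.

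\section{Conclusions}\label{sec:concl}

The spectral bounds for this preconditioner follow from two facts, $\|A^\tp A-\rho I_n\|_2\le\chi$ and $N\succeq\rho I_n+\gamma(I_n-Q)$. Restricted isometry plays no role in them. The second bound of \cite{DFG} holds for the whole spectrum. The first holds for eigenvectors which are orthogonal or nearly orthogonal to $\KK$, and in any case for all but $2\dim\KK$ eigenvalues. The example shows that these exceptions do occur.

\end{document}
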